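# Mean-Field Analysis of Two-Layer Neural Networks: Weight Decay Does Not Guarantee Global Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time noisy gradient descent on infinitely wide two-layer networks with both layers trained. Zhang, Huang and Yu proved linear convergence to the global optimum for regularizers of at least cubic growth, and asked whether ordinary weight decay is enough. We show that, under their assumptions on the loss and the activation, weight decay does not guarantee convergence of the objective at any rate. We construct a strictly convex problem with a unique minimizer on which training from a centered Gaussian, at a constant noise level, keeps a fixed fraction of its initial optimality gap forever. The law of the weights converges weakly to the minimizer, while the excess energy passes along an infinite sequence of ever rarer groups of ever larger neurons. In contrast, the regularizer $\beta|\theta|^p$ gives a linear rate for every $p>2$.

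## 1 Introduction

Noisy gradient descent on a wide two-layer network is one of the few nonconvex training procedures with global guarantees. At infinite width the risk is a convex function of the distribution of the neurons, and the noise adds an entropy term. Training is then the Wasserstein gradient flow of a strictly convex functional, known as the mean-field Langevin dynamics. Since diffusion reaches all of parameter space, one expects the flow to reach the minimum, with only its speed in doubt. We show that this expectation can fail under weight decay.

### 1.1 Related Works

**Convergence Guarantees.** Mei et al. (2018) proved global convergence for bounded neurons, and Hu et al. (2019) for bounded Lipschitz interaction forces. Fang et al. (2019) train both layers with weight decay, assuming features that are bounded in mean square. Chizat (2022) and Nitanda et al. (2022) derived linear rates from a uniform logarithmic Sobolev inequality (LSI). Later results cover Lipschitz neurons (Chewi et al., 2024; Chizat et al., 2025) or optimize the output layer on a faster time scale (Takakura and Suzuki, 2024; Wang et al., 2024).

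A neuron $uh(w,x)$ with an unbounded activation grows quadratically in $(u,w)$. Zhang et al. (2022) handle this growth with a cubic regularizer and leave the quadratic case open.

**Negative Results.** Wang et al. (2024) show that the smoothness and uniform LSI hypotheses cannot both hold for a family of weakly regularized two-layer parametrizations. This rules out a method of proof but says nothing about the trajectory. An and Wang (2026) prove algebraic lower bounds for equilibria with polynomial tails, using an initialization that depends on the time horizon. Mourrat and Pillaud-Vivien (2026) construct nonconvergent Langevin descent-ascent dynamics, which have no decreasing objective. These results leave the following question unanswered.

> *With weight decay and constant noise, must the objective converge to its minimum at all?*

### 1.2 Contribution

- Our main result, Theorem 2, answers no. To our knowledge, it is the first example in which mean-field Langevin dynamics for a convex objective with quadratic confinement fails to approach the minimum value.
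- Theorem 1 lowers the exponent $3$ of Zhang et al. to every $p>2$. It is a short application of known perturbation methods, and it locates the threshold exactly.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathrm{KL}$ for relative entropy, and $I(\mu\|\nu)=\int|\nabla\log(\mu/\nu)|^2d\mu$. A measure $\nu$ satisfies the LSI with constant $C$ if $\mathrm{KL}(\cdot\|\nu)\le C\,I(\cdot\|\nu)$.

## 2 Problem Setup

For $\theta=(u,w)\in\mathbb R\times\mathbb R^d$, the network is $f(x,\rho)=\int uh(w,x)\,d\rho$ and the objective is
$$Q(\rho)=\mathbb E_{x,y}\,\phi(f(x,\rho),y)+\int r\,d\rho+\lambda\int\rho\log\rho .$$

### 2.1 The Gradient Flow

Let $U(\theta,\rho)=\mathbb E_{x,y}[\phi_1'(f(x,\rho),y)\,uh(w,x)]+r(\theta)$, where $\phi_1'$ is the derivative in the first argument. Training follows
$$d\theta_t=-\nabla U(\theta_t,\rho_t)\,dt+\sqrt{2\lambda}\,dB_t,\qquad \rho_t=\mathrm{Law}(\theta_t). \tag{2.1}$$

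**Lemma 1** (Zhang et al., 2022, Lemma 1). *If $Q(\rho_0)<\infty$, then $\frac{d}{dt}Q(\rho_t)=-\mathcal D(t)$, where $\mathcal D(t)=\int|\nabla U(\cdot,\rho_t)+\lambda\nabla\log\rho_t|^2d\rho_t$.*

We use this standard identity in integrated form. In our counterexample the drift has linear growth, so the identity follows from the integrability of the Fisher information (Bogachev et al., 2015, §7.4) and the chain rule of Ambrosio et al. (2008, Chapter 10).

### 2.2 Assumptions

Both assumptions are those of Zhang et al.

**Assumption 1.** The loss is convex in its first argument and bounded below. Its derivative $\phi_1'$ is bounded and Lipschitz in that argument, uniformly in $y$.

**Assumption 2.** The activation is twice differentiable in $w$. Uniformly in $x$, we have $|h|\le C(1+|w|)$, $|\nabla_wh|\le C$ and $\|\nabla_w^2h\|_{op}\le C$.

**Remark 1.** For quadratic $r$ and Gaussian $\rho_0$, equation (2.1) has a unique solution. Indeed, prescribe two bounded residual paths $\varrho_t(x,y)$ and $\tilde\varrho_t(x,y)$ in place of $\phi_1'$. On a bounded time interval the resulting solutions differ by at most $e^{C(1+S)}\int_0^t\|\varrho_s-\tilde\varrho_s\|_\infty ds$, where $S=|\theta_0|+\sup|B_s|$ has Gaussian tails. Picard iteration on the residual therefore converges.

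## 3 Linear Convergence for Superquadratic Regularizers

**Theorem 1** (Proved in Appendix A). *Let Assumptions 1 and 2 hold. Let $r\in C^2$, and suppose that the smallest eigenvalue of $\nabla^2r(\theta)$ tends to infinity as $|\theta|\to\infty$. Then the measures $\tilde\rho\propto e^{-U(\cdot,\rho)/\lambda}$ satisfy the LSI with a constant $\nu$ independent of $\rho$, and*
$$Q(\rho_t)-\inf Q\le e^{-\lambda t/\nu}\,[Q(\rho_0)-\inf Q].$$

This covers $\beta|\theta|^p$ for all $p>2$, and even $\beta|\theta|^2\log(e+|\theta|^2)$.

## 4 Failure of Global Optimality under Weight Decay

**Theorem 2** (Proved in Appendix B). *There are absolute constants $\lambda_0,c_0>0$ with the following property. Let $d=1$, $r(\theta)=\frac\beta2|\theta|^2$, $\rho_0=N(0,\sigma^2I)$ and $0<\lambda\le\lambda_0\beta\sigma^2$. There exist a compactly supported data distribution, and a loss and an activation satisfying Assumptions 1 and 2, such that $Q$ has a unique minimizer $\rho_*$ and:*

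1. *$Q(\rho_t)-Q(\rho_*)\ge c_0\,[Q(\rho_0)-Q(\rho_*)]>0$ for all $t\ge0$;*
2. *$\liminf_{t\to\infty}\mathbb E_x|f(x,\rho_t)-f(x,\rho_*)|^2>0$;*
3. *$\rho_t\to\rho_*$ weakly.*

**Remark 2.** High barriers alone cannot produce this behavior. For Langevin dynamics in a fixed potential, a finite relative entropy tends to zero however deep the wells are. The example relies on the interaction between neurons.

**Remark 3** (Intuition). The activation selects from the initialization a sequence of groups of neurons, which we call *generations*. Generation $k$ has mass $m_k\to0$ and can grow to size $R_k\propto m_k^{-1/2}$, so every generation can store the same amount of energy.

While generation $k$ rests in a local well, its contribution to the residual makes generation $k+1$ grow. The two then move along a nearly flat valley of the objective, until generation $k$ has shrunk and generation $k+1$ sits in its own well. This exchange dissipates only a fraction $O(2^{-k})$ of the stored energy. It also ends long before the noise could empty the old well.

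Designing interactions to drive a cascade across scales is inspired by Tao (2016). Loss of a moment to infinity along a weakly convergent flow is classical for the Becker–Döring equations (Ball et al., 1986), although there the escaping mass carries no excess free energy.

## 5 Conclusion

Under Assumptions 1 and 2, every exponent $p>2$ guarantees a linear rate, and $p=2$ does not guarantee that the objective converges to its minimum. A positive theorem for weight decay must therefore use further structure. Our example has limitations, which suggest two questions.

- The activation is built for the purpose and is not a function of $w\cdot x$. The data distribution has infinite support. Can the failure occur on a finite sample? We make no claim about a specific activation such as softplus.
- The example is tuned to $\lambda$, $\beta$ and $\sigma$. Can one problem fail for an open set of these parameters?

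## References

- Aida, S. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126.
- Ambrosio, L., Gigli, N. and Savaré, G. (2008). *Gradient Flows*. Birkhäuser.
- An, J. and Wang, L. (2026). Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Ball, J., Carr, J. and Penrose, O. (1986). The Becker–Döring cluster equations. *Comm. Math. Phys.* 104.
- Bogachev, V., Krylov, N., Röckner, M. and Shaposhnikov, S. (2015). *Fokker–Planck–Kolmogorov Equations*. AMS.
- Chewi, S., Nitanda, A. and Zhang, M. (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
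- Chizat, L., Colombo, M. and Fernández-Real, X. (2025). Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385.
- Fang, C., Dong, H. and Zhang, T. (2019). Over parameterized two-level neural networks can learn near optimal feature representations. arXiv:1910.11508.
- Hu, K., Ren, Z., Šiška, D. and Szpruch, Ł. (2019). Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769.
- Mei, S., Montanari, A. and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layers neural networks. arXiv:1804.06561.
- Mourrat, J.-C. and Pillaud-Vivien, L. (2026). Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.
- Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.
- Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.
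- Takakura, S. and Suzuki, T. (2024). Mean-field analysis on two-layer neural networks from a kernel perspective. arXiv:2403.14917.
- Tao, T. (2016). Finite time blowup for an averaged three-dimensional Navier–Stokes equation. *J. Amer. Math. Soc.* 29.
- Wang, G., Mousavi-Hosseini, A. and Chizat, L. (2024). Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
- Zhang, J., Huang, X. and Yu, J. (2022). Mean-field analysis of two-layer neural networks: global optimality with linear convergence rates. arXiv:2205.09860.

## A Proof of Theorem 1

We follow the perturbation idea of Aida and Shigekawa (1994), keeping all constants independent of $\rho$.

The function $r$ is a bounded perturbation of a strongly convex one. By the Bakry–Émery and Holley–Stroock criteria, $\mu_r\propto e^{-r/\lambda}$ satisfies the LSI with some constant $\nu_0$. Write $\tilde\rho=e^{-P}\mu_r/\mathcal Z$, where $|P|+|\nabla P|^2\le W:=C(1+|\theta|^2)$. Every $e^{aW}$ is $\mu_r$-integrable because $r$ is superquadratic.

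For a probability measure $\mu=g^2\tilde\rho$ with $g\in C_c^\infty$, the LSI and the entropy inequality give
$$\mathrm{KL}(\mu\|\mu_r)\le2\nu_0I(\mu\|\tilde\rho)+2\nu_0\,\mu(W),\qquad 4\nu_0\,\mu(W)\le \mathrm{KL}(\mu\|\mu_r)+\log\mu_r(e^{4\nu_0W}).$$
Hence $\mu(W)$ and $\mathrm{KL}(\mu\|\tilde\rho)=\mathrm{KL}(\mu\|\mu_r)+\mu(P)+\log\mathcal Z$ are both at most $C(I(\mu\|\tilde\rho)+1)$.

The second bound is a uniform defective LSI. The first gives
$$\int|\theta|^2g^2d\tilde\rho\le C'\int(|\nabla g|^2+g^2)\,d\tilde\rho,$$
which extends by cutoff to bounded Lipschitz $g$. On the ball $|\theta|^2\le2C'$ the potentials are uniformly bounded, so a uniform local Poincaré inequality holds. If $g$ has mean zero on this ball, then
$$\int g^2d\tilde\rho\le C\int|\nabla g|^2d\tilde\rho+\tfrac12\int(|\nabla g|^2+g^2)\,d\tilde\rho .$$
This is a uniform Poincaré inequality. Together with the defective LSI it yields a uniform LSI, by Rothaus's lemma (Bakry et al., 2014, §5.1).

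Finally, convexity of the loss gives $Q(\rho)-\inf Q\le\lambda\,\mathrm{KL}(\rho\|\tilde\rho)$, and $\mathcal D=\lambda^2I(\rho_t\|\tilde\rho_t)$. Lemma 1 gives the rate. ∎

## B Proof of Theorem 2

Rescaling $\theta$, $Q$ and time reduces the theorem to $\beta=\sigma=1$.

We fix parameters in the order $\psi,\delta,\kappa,\eta,\lambda_0,\epsilon_0,b_1$. Each of $\kappa,\eta,\lambda_0,\epsilon_0,1/b_1$ is sufficiently small in terms of those before it. Put $\epsilon_k=2^{-k}\epsilon_0$. Constants $c$, $C$ and those in $O(\cdot)$ depend only on $\psi,\delta,\kappa$. Where a power of $\kappa$ is displayed, they do not depend on $\kappa$.

### B.1 Two Ideal Neurons

We first design the valley, treating each generation as a point. Let $J(v_1,v_2,v_3,v_4)=(-v_2,-v_1,v_3,-v_4)$, a symmetric orthogonal map. For a smooth $\psi:\mathbb R\to\mathbb R^4$ with $\psi(0)=0$, put
$$K(s,s')=\langle J\psi(s),\psi(s')\rangle,\qquad \Phi(s)=-\int_0^s\partial_1K(t,1-t)\,dt .$$

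**Lemma 2.** *There is such a $\psi$, with $\psi_1(s)=s$, for which the following hold on $[0,1]$:*

- *(i) $\Phi(s)-|\psi(s)|^2\ge cs$;*
- *(ii) $\partial_1\partial_2K(s,1-s)>0$;*
- *(iii) $\partial_1\partial_2K(1,0)>2|\psi'(1)|^2$;*
- *(iv) $-\partial_1K(0,s)>-\Phi'(0)/20$.*

*Proof.* Start with $\psi=(s,\mu s(1-s),0,0)$. Then $\Phi'=\mu(1-s)^2$ and $-\partial_1K(0,s)=\mu s(2-s)$, which gives (iv). Moreover
$$(\Phi-|\psi|^2)/s=\mu(1-s+s^2/3)-s-\mu^2s(1-s)^2 .$$
At $\mu=3$ this equals $(1-s)(9s^2-10s+3)$, which is positive on $[0,1)$. Its $\mu$-derivative at $s=1$ is positive. So (i) holds for $\mu$ slightly above $3$.

Now add a small fast spiral, in the manner of Nash (1954):
$$(\psi_3,\psi_4)=\frac{\Lambda(3-2s)}{\omega}(\sin\omega s,\,1-\cos\omega s),\qquad\omega\in2\pi\mathbb N .$$
This adds $\Lambda^2(3-2s)(1+2s)+O(\Lambda^2/\omega)\ge3\Lambda^2-O(\Lambda^2/\omega)$ to $\partial_1\partial_2K(s,1-s)$. It adds $2\Lambda^2$ to $2|\psi'(1)|^2$. It changes $\partial_1K$ by $O(\Lambda^2/\omega)$ and $|\psi|^2$ by $O(\Lambda^2s/\omega)$. Take $\Lambda$ large and then $\omega$ large. ∎

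Fix $\delta\in(0,\frac12)$ such that (i) and (iv) hold on $[0,1+2\delta]$. Put
$$X(s)=2|\psi(s)|^2+K(s,1-s),\qquad G=\Phi-|\psi|^2+X .$$
Then $X(0)=G(0)=G'(0)=0$ and $X'(0)=-\Phi'(0)$. We use two parametrizations:

- for generations $k\ge1$, let $s=w^2$ and $u^\circ(w)=w\sqrt{1-2\kappa G(s)/s}$;
- for generation $0$, let $s=(3-w)^2$ and $u^\circ(w)=\sqrt{w^2+4-2\kappa G(s)}$.

In either case define the *profiles*
$$F=u^\circ+\kappa X(s)/u^\circ,\qquad H=\sqrt\kappa\,\psi(s)/u^\circ,\qquad T=s/u^\circ .$$
Multiply them by a fixed smooth cutoff with values in $[0,1]$, equal to $1$ for $s\le1+\delta$ and to $0$ for $s\ge1+2\delta$.

For $k\ge1$ the profiles are smooth and odd. With $a_*=\kappa\Phi'(0)\le1/100$ and $\alpha=1-a_*$,
$$F'(0)=\alpha,\quad H'(0)=\sqrt\kappa\,\psi'(0),\quad T'(0)=1,\quad |F(w)|\le(1-c\kappa)|w| . \tag{B.1}$$
The last bound follows from (i), since before the cutoff $w^2-F^2=2\kappa(\Phi-|\psi|^2)-O(\kappa^2s)$.

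For $z=(u,w)$ and $\zeta\in\mathbb R^4$, using the profiles of generation $k$, define
$$\Pi_k(z)=uH(w),\qquad V_k(z;\zeta)=\tfrac12|z|^2-uF(w)+\epsilon_kuT(w)+\langle\zeta,\Pi_k(z)\rangle,$$
$$S_k(z)=V_k(z;0)+|\Pi_k(z)|^2,\qquad E_k(z,z')=S_k(z)+S_{k+1}(z')+\langle J\Pi_k(z),\Pi_{k+1}(z')\rangle .$$
Here $V_k$ is the potential felt by one neuron, and $S_k$ and $E_k$ are the energies of one and two generations. A superscript $\circ$ on them means that the $T$ terms are omitted. With $v=u-u^\circ(w)$ and $s\le1+\delta$, substitution gives
$$V_k^\circ(z;\zeta)=\text{const}+\tfrac12v^2+\kappa(\Phi-|\psi|^2)-\kappa vX/u^\circ+\sqrt\kappa\,(1+v/u^\circ)\langle\zeta,\psi\rangle. \tag{B.2}$$

Let $o_k$ be the point $v=s=0$, which is the origin for $k\ge1$. There $\Pi_k$ vanishes to second order, and $\nabla V_k(o_k;\zeta)=0$ for every $\zeta$. Let $P^\circ$ be the point $v=0$, $s=1$, with $w=1$ for $k\ge1$ and $w=2$ for $k=0$. Let $\Gamma$ be the circle $\{v=v'=0,\ s+s'=1\}$.

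**Lemma 3.** *Write $\epsilon=\epsilon_k$.*

*(a) $S_k$ has a critical point $P_k=P^\circ+O(\epsilon)$, and $\nabla^2S_k(P_k)\succeq\nabla^2V_k(P_k;2\Pi_k(P_k))\succeq cI$.*

*(b) The smallest eigenvalue of $\nabla^2V_{k+1}(0;J\Pi_k(P_k))$ is at most $-c\epsilon$. That of $\nabla^2V_k(o_k;J\Pi_{k+1}(P_{k+1}))$ is at least $c\epsilon$.*

*(c) Let $\mathbf z=(z,z')$ start within $\epsilon^4$ of $(P_k,0)$ and satisfy $w'>0$ and $|\dot{\mathbf z}+\nabla E_k(\mathbf z)|\le\epsilon^7$. Let $\tau$ be the first time at which $|z'|=\epsilon^2$. Then $\mathbf z$ stays within $C\epsilon$ of $\Gamma$, and $|z-P_k|\le C\epsilon^4$ until $\tau$. If the path lasts until $\tau+\epsilon^{-12}$, it comes within $\epsilon^5$ of $(o_k,P_{k+1})$ by then.*

*Proof.* (a) At $\zeta=2\sqrt\kappa\,\psi(1)$, formula (B.2) reads
$$\text{const}+\tfrac12v^2+\kappa\big[\Phi(s)-|\psi(s)-\psi(1)|^2\big]+O(\kappa|v||s-1|).$$
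We have $\Phi'(1)=0$ and $\Phi''(1)=\partial_1\partial_2K(1,0)$. By (iii), $P^\circ$ is a nondegenerate minimum for small $\kappa$. For every $P$,
$$S_k=V_k(\cdot\,;2\Pi_k(P))+|\Pi_k-\Pi_k(P)|^2+\text{const}.$$
The implicit function theorem now gives (a).

(b) Put $n=s+s'-1$ and $\mathcal E=\Phi(s)+\Phi(s')+K(s,s')$. On $n=0$ the gradient of $\mathcal E$ vanishes, and hence $\partial_1^2\mathcal E=\partial_1\partial_2K>0$ there. In $E_k^\circ$, the term linear in $v$ is $\kappa v[K(s,s')-K(s,1-s)]/u^\circ$, and symmetrically for $v'$. Therefore
$$E_k^\circ=\text{const}+\kappa\mathcal E+\tfrac12(v^2+v'^2)+O\big(\kappa(|v|+|v'|)(|n|+|v|+|v'|)\big).$$
For small $\kappa$, the circle $\Gamma$ consists of local minima that are nondegenerate in $\mathbf n=(n,v,v')$.

Complete $\mathbf n$ to coordinates near $\Gamma$ by an angle $\varphi$, with $w'=\sin\varphi$ on $\Gamma$ and $\varphi=0$ at $(P^\circ,0)$. On $\Gamma$ we have $E_k-E_k^\circ=\epsilon(1-\frac12\sin^2\varphi)$. Minimizing locally over $\mathbf n$ gives a minimizer $\mathbf n_\epsilon(\varphi)=O(\epsilon)$ and a value
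$$\bar E(\varphi)=\text{const}-\tfrac\epsilon2\sin^2\varphi+O_{C^2}(\epsilon^2).$$
So $E_k$ has exactly two critical points near $\Gamma$ with $\varphi\in[-\pi/4,3\pi/4]$. They must be $(P_k,0)$ and $(o_k,P_{k+1})$. At these points $\bar E''$ equals $-\epsilon+O(\epsilon^2)$ and $\epsilon+O(\epsilon^2)$, respectively. The Hessian of $E_k$ at each is block diagonal, with one block from (a) and the other as in (b). This proves (b).

In the same range of $\varphi$ we also obtain
$$|\nabla E_k|\ge c\big(|\mathbf n-\mathbf n_\epsilon|+|\bar E'|\big)\ge c\epsilon\cdot(\text{distance to the two critical points}). \tag{B.3}$$

(c) We have $\frac d{dt}E_k^\circ\le-|\nabla E_k^\circ|^2+C\epsilon|\nabla E_k^\circ|$. Both $|\nabla E_k^\circ|^2$ and $E_k^\circ-E_k^\circ|_\Gamma$ are comparable to $|\mathbf n|^2$, so $|\mathbf n|\le C\epsilon$ throughout. Until $\tau$, $\dot z=-\nabla S_k(z)+O(\epsilon^4)$, and (a) gives the bound on $z$.

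Outside the balls of radius $\epsilon^4$ about $(P_k,0)$ and $\epsilon^5$ about $(o_k,P_{k+1})$, (B.3) gives $|\nabla E_k|\ge c\epsilon^6$. There,
$$\tfrac d{dt}E_k\le-\tfrac12|\nabla E_k|^2\le-\tfrac13|\nabla E_k||\dot{\mathbf z}| .$$
Between its last visit to the first ball and time $\tau$, the path crosses distances from $\epsilon^2/2$ to $\epsilon^2$. It thereby loses energy at least $c\epsilon^5$. Since $E_k$ varies by $O(\epsilon^8)$ on the first ball, the path cannot return to it before reaching the second.

Along the path, $E_k=\text{const}-\frac\epsilon2\sin^2\varphi+O(\epsilon^2)$. So the decrease of $E_k$ keeps $\varphi<3\pi/4$, while $w'>0$ keeps $\varphi>-\pi/4$. The available energy is $O(\epsilon)$ and it is lost at rate at least $c\epsilon^{12}$. The second ball is therefore reached within time $C\epsilon^{-11}$. ∎

**A starting path for generation 0.** For $k=0$, the function
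$$W(w)=\min_uS_0^\circ=\tfrac12w^2-\frac{F^2}{2(1+2|H|^2)}$$
has a nondegenerate minimum at $w=2$, with value $-2+O(\kappa)$. Redefine $W$ to the left of a small neighborhood of $2$, so that $W'<0$ on $(0,2)$ and $W=-\frac32w^2$ on $(0,1]$. Redefine $F=\sqrt{(w^2-2W)(1+2|H|^2)}$ accordingly, with $F=2w$ for all $w\le1$. Lemma 3 is unaffected.

On the rectangle with corners $(\frac12,\frac12)$ and $P^\circ$,
$$-\partial_u\partial_wS_0^\circ=F'-4u\langle H,H'\rangle\ge\tfrac16-O(\kappa)>0 .$$
The field $-\nabla S_0^\circ$ has positive components at the lower corner and vanishes at the upper one. Hence the rectangle is forward invariant, and $P^\circ$ is its only critical point. By Lemma 3(a), the gradient flow of $S_0$ from $(\frac12,\frac12)$ stays within $O(\epsilon_0)$ of the rectangle. It comes within $\epsilon_0^5$ of $P_0$ in time $O(\log(1/\epsilon_0))$.

### B.2 The Learning Problem

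**Scales.** Let $\Xi\sim N(0,2+4\lambda)$. Set $b_0=b_1$, $R_0=e^{b_1}$, and
$$m_k=\mathbb P(\Xi\ge3b_k),\quad R_k=R_0m_k^{-1/2}\quad(k\ge1),\qquad b_{k+2}=10R_k,\quad\ell_k=b_k/R_k\quad(k\ge0).$$
Gaussian tail bounds give $e^{b_k^2}\le R_k\le b_{k+2}\le e^{2b_k^2}$ for $k\ge1$. By induction,
$$b_k^{10}\le b_{k+1}\le e^{2b_k}\quad(k\ge1),\qquad b_k\ge\exp(\epsilon_k^{-13}),\quad \ell_k\le b_k^{-2}\quad(k\ge0). \tag{B.4}$$

**Inner edges.** Fix a narrow even mollifier that is positive inside its support.

- Let $\chi^0$ be the mollification of $\min\{\frac32(w-1)_+,\alpha w_+\}$.
- Let $\chi^\sharp$ be the mollification of $(w-2)_+$, and put $\chi^+=(\chi^\sharp-\chi^0)/a_*$.
- Let $\chi^-$ be smooth, zero for $w\le2.3$, and equal to $w+2/a_*$ for $w\ge2.4$.

The functions $\chi^0/\alpha$ and $\chi^\pm$ vanish for $w\le0.9$ and have slope $1$ for $w\ge4$.

On $[2.5,\infty)$, the function $\chi^0(\chi^0)'-w$ is positive before the rounded corner near $3$ and negative after it. At any zero, $(\chi^0)'$ is close to $1/\alpha\in(\alpha,\frac32)$, so $(\chi^0)''$ is very negative. The zero is therefore unique and simple. Thus $\frac12|\theta|^2-u\chi^0(w)$ has exactly one critical point with $w\ge2.5$, and it is a nondegenerate minimum.

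**Features.** For even $k\ge2$, put
$$F_k(w)=R_k\Big[F\big(\ell_k\chi^0(\tfrac w{b_k})/\alpha\big)-\epsilon_kT\big(\ell_k\chi^-(\tfrac w{b_k})\big)\Big],\qquad H_k^\pm(w)=R_kH\big(\ell_k\chi^\pm(\tfrac w{b_k})\big).$$
For odd $k$, use the same formulas and replace each function $g$ by $-g(-w)$.

For $k=0$, fix a smooth $q$ that is zero for $w\le-\frac34$ and equals $w+\frac12$ for $w\ge-\frac14$. Put
$$F_0(w)=R_0(F-\epsilon_0T)\big(\ell_0q(w/b_0)\big),\qquad H_0^\pm(w)=R_0H\big(\ell_0q(w/b_0)\big).$$

The features of generation $k\ge1$ are supported in $(-1)^kw\in[0.9b_k,2R_k]$, and those of generation $0$ in $[-0.75b_1,5R_0]$. These sets are disjoint. All features vanish when $(-1)^kw\in[0.75b_k,0.9b_k]$ for some $k\ge1$. First derivatives are $O(1)$, and second derivatives are $O(1/(|w|+b_k))$.

**Data, activation and loss.** With probability $\frac12$, let $x$ be uniform on $[0,1]$ and $y=0$. Otherwise let $(x,y)=(2,2M)$, with $M$ chosen below. Put $\mathbf c_k(x)=(\cos((4k+i)\pi x))_{i=1}^4$ and $H_{-1}^+=0$, and define
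$$h(w,x)=\frac2{R_0}\sum_{k\ge0}\big\langle H_k^-(w)+JH_{k-1}^+(w),\mathbf c_k(x)\big\rangle\quad(x\in[0,1]),\qquad h(w,2)=\frac2M\sum_{k\ge0}F_k(w).$$
Let $\phi(a,y)=1+\int_0^{a-y}\max(-M,\min(t,M))\,dt$, a shifted Huber loss. Assumptions 1 and 2 hold.

Define $\pi_k^\pm(\rho)=R_0^{-2}\int uH_k^\pm(w)\,d\rho$ and $\xi_k=\pi_k^-+J\pi_{k-1}^+$.

**Lemma 4.** *For large $M$, $Q$ has a unique minimizer $\rho_*$. Along the flow, $\int|\theta|^2d\rho_t\le CR_0^2$, $|\xi_k|\le C$, and*
$$U(\theta,\rho_t)=\tfrac12|\theta|^2-ug_t(w),\qquad g_t=\sum_k\big[F_k-\langle\xi_k,H_k^-\rangle-\langle J\xi_{k+1},H_k^+\rangle\big],$$
$$\tfrac12R_0^2\sum_k|\xi_k(\rho_t)-\xi_k(\rho_*)|^2\le Q(\rho_t)-Q(\rho_*)\le CR_0^2. \tag{B.5}$$

*Proof.* Let
$$\tilde Q(\rho)=\int\Big(\tfrac12|\theta|^2-u\sum_kF_k\Big)d\rho+\lambda\int\rho\log\rho+\tfrac12R_0^2\sum_k|\xi_k|^2 .$$
By (B.1), $|\sum F_k(w)|\le(1-c)|w|+CR_0$, so $\tilde Q\ge c\int|\theta|^2d\rho-CR_0^2$. By symmetry in $u$, $\tilde Q(\rho_0)\le1$. Let $C''R_0^2$ bound the second moment on $\{\tilde Q\le1\}$.

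Choose $M$ so that $|f(\cdot,\rho)|\le M$ whenever the second moment is at most $2C''R_0^2$. For such $\rho$, the loss is quadratic on $[0,1]$ and linear at $x=2$. Thus $Q-\tilde Q$ is constant, and $U$ has the stated form. By Lemma 1 and continuity of the second moment, the flow stays in $\{\tilde Q\le1\}$. Also $\sum_k|\xi_k|\le CR_0^{-2}\int|\theta|^2d\rho$.

Up to a constant, the first two terms of $\tilde Q$ are $\lambda$ times a relative entropy. Each $\xi_k$ is weakly continuous under a second moment bound, since $H_k^\pm$ is bounded. So $\tilde Q$ has a minimizer $\rho_*$. Every segment from $\rho_*$ begins in the set where $Q-\tilde Q$ is constant. Hence $\rho_*$ also minimizes the strictly convex functional $Q$. Strong convexity in $(\xi_k)$ gives the lower bound in (B.5). ∎

### B.3 The Generations

Let $dN_t=-N_t\,dt+\sqrt{2\lambda}\,dB_t$ with $N_0=0$, and put $\bar\theta=\theta-N$. Then
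$$\dot{\bar u}=-\bar u+g_t(w_t),\qquad\dot{\bar w}=-\bar w+u_tg_t'(w_t).$$
We call a sample path a *particle*. A union bound over unit time intervals gives a random variable $\mathcal N\ge0$ with
$$|N_t|\le\mathcal N+\sqrt{C\lambda\log(2+t)}\ \text{ for all }t,\qquad\mathbb P(\mathcal N>a)\le Ce^{-ca^2/\lambda}.$$
Linear growth of the drift gives
$$|\theta_t|+|\bar\theta_t|\le Ce^{Ct}(|\theta_0|+\mathcal N+b_1). \tag{B.6}$$

Fix $k\ge1$ and drop the index from $b,R,\ell$. We take $k$ even, since the odd case is its mirror image under $\theta\mapsto-\theta$. We use two coordinate systems,
$$(\hat u,\hat w)=\bar\theta/b,\qquad z=\bar\theta/R,$$
and put $Z=\hat u+\hat w$ and $Y=\hat w-\hat u$. Consider particles with $\mathcal N\le\eta b/2$ at times $t\le\mathcal T_k:=b_{k+2}^4\le e^{8b^2}$. For them, $|N_t|\le\eta b$.

Call such a particle *retired* once $\hat w\le0.8$. At $\hat w=0.8$ all features vanish and $\dot{\hat w}<0$. So it stays retired until $\mathcal T_k$, and contributes nothing to $\pi_k^\pm$.

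Outside an event of probability $Ce^{-b^2/4}$, particles are retired from time $0$. With (B.6) and Cauchy–Schwarz, this gives
$$|\pi_k^\pm(\rho_t)|\le e^{-cb_k^2}\qquad\text{for }t\le b_k^{3/2},\ k\ge1. \tag{B.7}$$
Also $|\pi_0^\pm|\le Ce^{Ct}\ell_0^2$. By (B.4), it follows that
$$|\xi_k|+|\xi_{k+1}|\le b^{-10}\qquad\text{for }t\le20\log b. \tag{B.8}$$

Fix a large constant $L$. Call a particle *regular* if
$$0.8\le\hat w\le(1+\delta/4)/\ell,\qquad -5L\le\hat u\le L\max(\hat w,5).$$
A regular particle satisfies
$$\dot{\hat u}=-\hat u+\hat g(\hat w)+O(|N_t|/b),\qquad\dot{\hat w}=-\hat w+\hat u\hat g'(\hat w)+O(|N_t|/b),$$
where $\hat g(\hat w)=g_t(b\hat w)/b$. The drift has bounded Jacobian on segments between regular particles. Since the profiles are odd,
$$\hat g=\chi^0+a^-\chi^-+a^+\chi^++\mathcal R,\qquad|\mathcal R^{(i)}(\hat w)|\le C\ell^2\hat w^{3-i}\quad(i=0,1,2), \tag{B.9}$$
with
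$$a^-=-\epsilon_k-\langle\xi_k,H'(0)\rangle,\qquad a^+=-\langle J\xi_{k+1},H'(0)\rangle .$$
Put $\gamma=a^-+a^+-a_*$. The eigenvalues of $\nabla^2V_k(0;\xi_k+J\xi_{k+1})$ are $-\gamma$ and $2+\gamma$.

**Lemma 5.** *A regular particle has the following properties.*

*(a) $\dot z=-\nabla V_k(z;\xi_k+J\xi_{k+1})+O(\ell)$, and $R^{-2}u_tH_k^\pm(w_t)=\Pi_k(z)+O(\ell)$.*

*(b) While $|\xi_k|+|\xi_{k+1}|\le1$, the bounds on $\hat u$ are preserved and $\dot{\hat w}\ge-\hat w-C$.*

*(c) While also $a^-\ge-a_*/10$ and $|a^+|+|z|\le\eta$, it cannot leave $\mathcal K=\{\hat u\ge1.7,\ \hat w\ge2.5\}$.*

*Proof.* (a) For $\hat w\ge4$, the arguments of the profiles are shifted by $O(\ell)$. For $\hat w\le4$, both sides are $O(\ell)$.

(b) We have $|\hat g|\le C\hat w$ and $|\hat g'|\le C$. For $\hat w\ge4$, $\hat g'=1+O(\sqrt\kappa)\ge\frac12$. In particular $\hat g\ge-C$ and $\hat u\hat g'\ge-C$. For large $L$, we get $\dot{\hat u}>0$ on the lower boundary and $\dot{\hat u}<0$ on the upper one. On the sloped part of the upper boundary, also $\dot{\hat w}>0$.

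(c) By (B.9), $\hat g\ge0.89\hat w-0.2>2$ for $\hat w\ge2.5$, and $\hat g'(2.5)\ge1.49$. So the velocity points inward on both edges. ∎

Generation $k$ will be the set of particles in the event $A_k$ of the next lemma. Call it *ready* if its particles are regular, lie in $\mathcal K$, and have diameter at most $b^{-1/3}$ in the coordinates $(\hat u,\hat w)$.

**Lemma 6.** *There is an event $A_k$ on which $|\theta_0|\le3b$, $\mathcal N\le\eta b/2$, and $|N_t|\le\sqrt b$ for $2\log b\le t\le b^3$, such that the following hold.*

*(a) For $20\log b\le t\le\mathcal T_k$, we have $\pi_k^\pm=R^{-2}\,\mathbb E[u_tH_k^\pm(w_t)\mid A_k]+O(1/b)$.*

*(b) Let $C\log b\le\tau\le\tau'\le\min(\tau+\epsilon_k^{-12},b^{3/2})$. Suppose that $|\pi_{k-1}^+|\le\eta/2$ on $[0,\tau]$, and that $|\pi_{k-1}^+|\le\frac12$ and $a^-\ge-a_*/10$ on $[\tau,\tau']$. Then generation $k$ is ready at time $\tau'$.*

*Proof.* Realize $\Xi$ as
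$$\Xi=u_0+w_0+\tfrac32\int_0^\infty e^{-t/2}(N_t^1+N_t^2)\,dt,$$
which is centered Gaussian with variance $2+4\lambda$. Define
$$\Omega=\{Z_0^2+Y_0^2\le3.03^2,\ \mathcal N\le\eta b/2\},\qquad A_k'=\Omega\cap\{\Xi\le3b-b^{-3}\},$$
$$A_k=\Omega\cap\{\Xi\ge3b+b^{-3}\}\cap\{|N_t|\le\sqrt b\text{ on }[2\log b,b^3]\}.$$

We have $m_k\ge cb^{-1}e^{-2.25b^2}$ and $\mathbb P(\Omega^c)\le Ce^{-2.29b^2}$. Also $\mathbb P(|\Xi-3b|\le b^{-3})\le Cb^{-2}m_k$. Write $N_t=c_t\Xi+N_t^\perp$, where $N^\perp$ is independent of $\Xi$ and $|c_t|\le Ce^{-t/2}$. On $\Omega$, $|c_t\Xi|\le C$ for $t\ge2\log b$. So the last condition in $A_k$ removes probability at most $Ce^{-cb}m_k$. Hence
$$\mathbb P(A_k)=m_k(1+O(b^{-2})),\qquad\mathbb P\big((A_k\cup A_k')^c\big)\le Cb^{-2}m_k. \tag{B.10}$$

Now work on $\Omega$, for $t\le20\log b$, in the strip $0.8\le\hat w\le2.25$. By (B.8), $\hat g=\bar\chi+O(b^{-10})$ in $C^1$, where $\bar\chi$ is the mollification of $\frac32(w-1)_+$. This function is convex and satisfies $\bar\chi(w)\ge(w-1)\bar\chi'(w)$. Therefore
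$$\dot Z\le\bar\chi(Z)-Z+O(\eta),\qquad\dot Y\le-Y+(1-Y)\bar\chi'(\hat w)+O(\eta).$$
So $\dot Z\le-0.01$ for $0.7\le Z\le2.97$, and $\dot Y\le-0.2$ for $Y\ge0.7$. A particle with $Z\le2.97$ and $Z^2+Y^2\le3.03^2$ therefore keeps $\hat w\le2.15$ and retires in bounded time. If this case applies at time $0$, the particle belongs to $A_k'$, since $\Xi/b=Z_0+O(\eta)$.

Otherwise $Z_0>2.97$ and $|Y_0|\le0.6$. While $Z\in[2.9,3.1]$, we have $\dot Y=1.5-2.5Y+O(\eta)$, so $Y\in[-0.6,0.7]$ and $\hat w\in[1.15,1.9]$. There $\bar\chi$ is affine, and
$$\dot Z=\tfrac12(Z-3)+\tfrac3{2b}(N^1+N^2)+O(b^{-10}).$$
Integration gives
$$Z_t-3=e^{t/2}\big(\Xi/b-3+O(b^{-10})\big)+O(\eta).$$
By time $8\log b+C$, particles of $A_k'$ leave through $Z=2.9$, and they then retire. Particles of $A_k$ leave through $Z=3.1$.

By Cauchy–Schwarz, Lemma 4 and (B.10), particles outside $A_k\cup A_k'$ contribute to $\pi_k^\pm$ at most
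$$R_0^{-2}\cdot CR\cdot R_0\cdot(b^{-2}m_k)^{1/2}=C/b .$$
Since $m_kR^2=R_0^2$, this proves (a).

For (b), consider the gradient flow of $\frac12(\hat u^2+\hat w^2)-\hat u\chi^0(\hat w)$ from the segment $Z=3.1$, $Y\in[-0.6,0.7]$. Along it, $Z$ increases and $Y$ stays in this interval until $\hat w=2.6$. The path is then inside $\mathcal K$, and it converges to the unique critical point there.

Up to time $\tau$, the true dynamics is an $O(\eta)$ perturbation of this flow on bounded sets, by (B.7) and the hypothesis. So in bounded time each particle enters, and then remains in, a small ball where the true potential is uniformly convex. By time $C\log b$ the diameter is $O(b^{-1/2})$, and it remains so until $\tau$.

On $[\tau,\tau']$, (B.6) and (B.7) give $|z|+|a^+|\le\eta$. Lemma 5 keeps the particles regular and in $\mathcal K$. By Grönwall's inequality and (B.4), the diameter is at most $e^{C\epsilon_k^{-12}}b^{-1/2}\le b^{-1/3}$. ∎

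For generation $0$, let $A_0=\{|\theta_0|+\mathcal N\le\sqrt{b_0}\}$, $z=\bar\theta/R_0$ and $\mathcal T_0=b_2^4$. On $A_0$, $|N_t|\le C\sqrt{b_0}$ until $\mathcal T_0$. Call a particle regular if $z\in[-5,5]\times[\frac14,5]$. Lemmas 5(a) and 6(a) hold for $k=0$, the latter at all times because $\mathbb P(A_0^c)\le b_0^{-2}$.

### B.4 Passing the Energy On

Distances within generation $j$ are now measured in its coordinate $z$, and $D_j$ denotes its diameter. The paths of each generation are uniformly Lipschitz on bounded time intervals, so these quantities are continuous.

**Lemma 7.** *For each $k\ge0$ there is a time $t_k\in[20\log b_{k+1},2b_{k+1}]$, with $t_k\le b_k^3$ if $k\ge1$, at which:*

- *generation $k$ is regular and within $64\epsilon_k^5$ of $P_k$, and $D_k\le\epsilon_k^9$;*
- *generation $k+1$ is ready;*
- *if $k\ge1$, generation $k-1$ is regular and within $64\epsilon_k^5$ of $o_{k-1}$;*
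- *if $k=2$, generation $0$ is within $64\epsilon_2^5$ of $o_0$;*
- *if $k\ge3$, generation $k-2$ is retired.*

*Moreover, $|\xi_k|^2+|\xi_{k+2}|^2\ge\kappa/2-C\epsilon_k$ on $[t_k,t_{k+1}]$.*

*Proof.* **Base case.** For $-b_0/4\le w\le R_0-b_0$ we have $g_t(w)=2w+b_0$. On $A_0$, in units of $b_0$, the resulting linear system gives
$$Z_t=(1+O(b_0^{-1/2}))e^t-1,\qquad Y_t=-\tfrac13(1-e^{-3t})+O(b_0^{-1/2}).$$
The particles therefore remain in this range until $\tau=\log(R_0/b_0)$. At that time $z=(\frac12,\frac12)+O(b_0^{-1/2})$. Until then, $\pi_0^\pm=O(1/b_0)$.

After $\tau$, Lemmas 5(a) and 6(a) and (B.7) give $\dot z=-\nabla S_0(z)+O(D_0+1/b_0)$. By Grönwall's inequality, all particles follow the starting path of Section B.1 within $\epsilon_0^{10}$. This holds until a time $t_0=\tau+O(\log(1/\epsilon_0))$ at which that path is within $\epsilon_0^5$ of $P_0$.

Along the way, $\Pi_0(z)$ is $\sqrt\kappa\,\psi(s)$ times a factor in $[0,\frac32]$. So (iv) gives $a^-\ge-a_*/10$ for generation $1$, which is ready by Lemma 6(b).

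**Inductive step.** Write $\epsilon=\epsilon_k$. Fix one particle $z$ of generation $k$ and one particle $z'$ of generation $k+1$. Let $\mathcal I\subset[t_k,b_{k+1}^3]$ be the maximal interval starting at $t_k$ on which:

- generations $k$ and $k+1$ are regular, and $D_k,D_{k+1}\le\epsilon^8$;
- every unretired particle of generation $k-1$ is regular and within $\epsilon^4$ of $o_{k-1}$;
- $(z,z')$ is farther than $\epsilon^5$ from $(o_k,P_{k+1})$.

We show that only the last condition can end $\mathcal I$.

On $\mathcal I$, Lemmas 5(a) and 6(a), together with (B.4) and (B.7), give the following up to $O(\epsilon^8)$:
$$\xi_k=\Pi_k(z),\qquad\xi_{k+1}=\Pi_{k+1}(z')+J\Pi_k(z),\qquad\xi_{k+2}=J\Pi_{k+1}(z'). \tag{B.11}$$
Hence $(z,z')$ satisfies the hypotheses of Lemma 3(c). In particular it stays within $C\epsilon$ of $\Gamma$. These three vectors are then $O(\sqrt\kappa)$, so Lemma 5(b) applies.

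Let $\tau$ be as in Lemma 3(c). By (B.6), $\tau\ge b_{k+1}^{3/2}$. For $t\in\mathcal I$ with $t\le\tau$, up to $O(\epsilon^4)$,
$$\xi_k=\Pi_k(P_k),\qquad\xi_{k+1}=J\Pi_k(P_k),\qquad\xi_{k+2}=0. \tag{B.12}$$
Steps 1–4 concern these times.

*Step 1: generation $k$ contracts.* By Lemma 3(a) and (B.12), its potential is uniformly convex near $P_k$. Thus $D_k\le\epsilon^9e^{-c(t-t_k)}+C\ell_k$, which is at most $1/b_k$ at time $\tau$.

*Step 2: generation $0$ stays near $o_0$ when $k=1,2$.* Suppose $k=1$. By Lemma 3(b), its potential is $c\epsilon$-convex within $\epsilon^4$ of the critical point $o_0$. Its distance to $o_0$ is at most $64\epsilon^5e^{-c\epsilon(t-t_1)}+C\ell_0/\epsilon$, and at most $1/b_1$ at time $\tau$.

Suppose $k=2$. While generation $0$ is within $\epsilon^4$ of $o_0$, we have $\xi_0,\xi_1=O(\epsilon^8)$. By (B.2) and (i), $\nabla^2V_0(o_0;0)\succeq cI$. So it stays within $65\epsilon^5$ of $o_0$ until $\mathcal T_0$.

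*Step 3: generation $k-1$ retires when $k\ge2$.* Consider times up to $t_k+b_{k-1}^3$, which is less than both $\tau$ and $\mathcal T_{k-2}$. Step 2, or the retirement of generation $k-2$, gives $\xi_{k-1}=O(\epsilon^8)$. For generation $k-1$ we therefore have $a^-=O(\epsilon)$ and $a^+=a_*+O(\epsilon)$. Lemma 3(b) gives $\gamma\le-c\epsilon$.

By the definition of $\chi^+$,
$$\hat g=(1+\gamma)\chi^\sharp+a^-(\chi^--\chi^\sharp)+(a^+-a_*)(\chi^+-\chi^\sharp)+\mathcal R .$$
The two middle terms are $O(\epsilon)$ in $C^1$ and constant for $\hat w\ge4$. Since $\chi^\sharp$ is convex and at most $(\cdot-1)_+$,
$$\dot Z\le-Z+(1+\gamma)(Z-1)_++C(\eta+\epsilon)+C\epsilon^8|Z| .$$
Thus $\dot Z\le-c\epsilon Z$ whenever $Z\ge\frac14$. In particular, unretired particles stay within $C\epsilon^5$ of the origin.

Also $\hat g\ge-C\epsilon$, so $\hat u\ge-\frac14$ after a bounded time. After time $C\epsilon^{-1}\log R_{k-1}\le b_{k-1}^3$, an unretired particle would have $\hat w=Z-\hat u\le\frac12$. So all particles have retired by then. They remain retired on $\mathcal I$, since $\mathcal T_{k-1}>b_{k+1}^3$.

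*Step 4: generation $k+1$ grows and stays concentrated.* Write $b=b_{k+1}$. For this generation, $a^-=a_*+O(\epsilon)$ and $a^+=O(\epsilon^4)$. Lemma 3(b) gives $\gamma\ge c\epsilon$. By Lemma 5, its particles stay regular and in $\mathcal K$.

On $\hat w\ge2.5$, the function $\hat g-(1+\gamma)\hat w-\mathcal R$ is at least $1$, has derivative at least $-C\epsilon^4$, and is constant for $\hat w\ge4$. So every particle $z_1$ satisfies
$$\dot Z_1\ge(\gamma-C|z_1|^2)Z_1\ge c\epsilon Z_1. \tag{B.13}$$
Hence $\tau\le t_k+C\epsilon^{-1}\log R_{k+1}\le b^3/2$. Moreover, $\int|z_1|^2dt\le C\epsilon^3$ and $\int Z_1^{-1}dt\le C/\epsilon$.

Let $\Delta$ be the distance between two particles in the coordinates $(\hat u,\hat w)$. During an initial period of length $C/\epsilon$, Grönwall's inequality gives $\Delta\le e^{C/\epsilon}b^{-1/3}$. Afterwards all particles have $\hat w\ge5$, and (B.9) gives
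$$\dot\Delta\le(\gamma+C|z_1|^2+C|z_2|^2)\Delta+Cb^{-1/2}.$$
By (B.13), the rate $\gamma$ cancels in the derivative of $\Delta/Z_1$. The integral bounds then give $\Delta/Z_1\le Ce^{C/\epsilon}b^{-1/3}$. So $D_{k+1}\le b^{-1/4}$ until $\tau$.

*Step 5: the exchange.* Steps 1–4 show that $\mathcal I$ extends beyond $\tau$. By Lemma 3(c), it lasts at most a further $\epsilon^{-12}$. During this time, Lemma 5(a), Grönwall's inequality and (B.4) give
$$D_k,\ D_{k+1}\le e^{C\epsilon^{-12}}b_k^{-1/4}\le\epsilon^{10}.$$
If $k=1$, the distance of generation $0$ from $o_0$ obeys the same bound, since $o_0$ is critical for every $\zeta$.

Generations $k$ and $k+1$ remain regular. Proximity to $\Gamma$ gives the upper bound on $\hat w$, and gives regularity of generation $0$ when $k=0$. For the lower bound, $\hat w\ge c\epsilon^2/\ell$ at time $\tau$. Lemma 5(b) then gives $\hat w\ge c\epsilon^2e^{-\epsilon^{-12}}/\ell-C>1$.

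So $\mathcal I$ ends at a time $t_{k+1}\in[b_{k+1}^{3/2},b_{k+1}^3)$ at which $(z,z')$ is at distance $\epsilon^5=32\epsilon_{k+1}^5$ from $(o_k,P_{k+1})$.

It remains to check generation $k+2$. We have $|\pi_{k+1}^+|\le C\epsilon^4$ on $[0,\tau]$, using (B.7) before $t_k$. On $[\tau,t_{k+1}]$, (B.11) and (iv) give
$$a^-=-\kappa\,\partial_1K(0,s')+O(\epsilon)\ge-a_*/10 .$$
By Lemma 6(b), generation $k+2$ is ready at $t_{k+1}$. This closes the induction.

Finally, $|\psi(s)|\ge s$ and $s+s'=1+O(\epsilon)$. So (B.11) gives
$$|\xi_k|^2+|\xi_{k+2}|^2\ge\kappa(s^2+s'^2)-C\epsilon\ge\kappa/2-C\epsilon .\qquad∎$$

### B.5 Completion of the Proof

We have $t_k\to\infty$, and the sequence $(\xi_k(\rho_*))_k$ is summable. Lemma 7 therefore gives
$$\liminf_{t\to\infty}\sum_k|\xi_k(\rho_t)-\xi_k(\rho_*)|^2\ge\kappa/2 .$$
By (B.5) and the monotonicity of $Q(\rho_t)$, the gap is at least $\kappa R_0^2/4$ at every time. Initially it is at most $CR_0^2$. Since $\psi$, $\delta$ and $\kappa$ are absolute, claim 1 follows.

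Orthogonality of the cosines gives
$$\mathbb E_x|f(x,\rho_t)-f(x,\rho_*)|^2\ge R_0^2\sum_k|\xi_k(\rho_t)-\xi_k(\rho_*)|^2,$$
which proves claim 2.

For claim 3, let $s_n\to\infty$. Since $\mathcal D$ is integrable, there are $s_n'\in[s_n,s_n+1]$ with $\mathcal D(s_n')\to0$. The Wasserstein distance satisfies $W_2^2(\rho_{s_n},\rho_{s_n'})\le\int_{s_n}^{s_n+1}\mathcal D\to0$.

Along a subsequence, $\rho_{s_n'}$ converges weakly to some $\rho$. Each $\xi_k$ converges, so $\nabla U(\cdot,\rho_{s_n'})\to\nabla U(\cdot,\rho)$ locally uniformly. Moreover,
$$\|\lambda\nabla\rho_{s_n'}+\rho_{s_n'}\nabla U(\cdot,\rho_{s_n'})\|_{L^1}^2\le\mathcal D(s_n')\to0 .$$
Hence $\rho\propto e^{-U(\cdot,\rho)/\lambda}$, and convexity forces $\rho=\rho_*$. Thus $\rho_t\to\rho_*$ weakly. ∎
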